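\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\DSP}{\Delta_{\mathrm{SP}}}
\newcommand{\wmin}{w_{\min}}
\DeclareMathOperator{\proj}{proj}

\title{A Short Analysis of Private Post-Processing for Fair Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the error and fairness guarantees of Xian, Li, Kamath, and Zhao (2024) for differentially private fair regression. It has three steps: re-normalizing the noisy histogram never increases its error, one application of Bernstein's inequality bounds that error, and a coupling turns any fair regressor into a feasible point of the algorithm's linear program. The resulting bounds are sharper and hold for every sample size. The original statement needs one correction. As printed, the algorithm does not move bins of zero estimated mass. With this rule we prove the error bound in full and the fairness bound for each fixed privacy budget, and we show that the fairness bound is false if its constant must be independent of the budget. When each empty bin instead follows its nearest nonempty bin, we prove the entire theorem with absolute constants.
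\end{abstract}

\section{Introduction}

A regressor trained on personal data may be required both to treat demographic groups alike and to protect the individuals in its training set. \citet{xian2024} meet the two requirements by post-processing. They release a noisy histogram of the predictions in each group, re-normalize it, and transport the resulting distributions to nearly equal targets. Their main theorem bounds the excess risk and the violation of statistical parity of the resulting regressor.

The algorithm is simple, but its analysis is long. The estimation error is tracked in three norms through noise addition, isotonic regression, and clipping. The risk is then bounded using a barycenter characterization of the optimal fair regressor, a stability inequality for the squared Wasserstein distance, and a chain of intermediate distributions.

In this paper, we give a proof that needs none of these components. It rests on two observations. First, re-normalization preserves total mass and never raises an entry above its positive part, so it cannot increase the $L^1$ error. This fact, like its counterpart for the Kolmogorov--Smirnov (KS) error, is deterministic, so probability is needed only for the raw histogram. Second, the form of the optimal fair regressor is irrelevant. The fairness constraint involves output distributions alone, so we can keep the rounded outputs of any fair competitor and couple them to the estimated inputs.

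The original fairness proof also has a gap: it uses monotonicity of the transports on all bins, whereas optimality gives it only on bins of positive estimated mass. We show that the printed treatment of the other bins can cause nearly maximal disparity where the stated bound tends to zero. We therefore analyze both the printed algorithm and a one-line repair, with the same argument.

\paragraph{Paper Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} recalls the algorithm and states two lemmas, the main theorem, and the counterexample. Appendix~\ref{app:main} contains the whole proof of the theorem. Appendix~\ref{app:counter}, on which that proof does not depend, verifies the counterexample.

\subsection{Related Work}

\paragraph{Differential Privacy and Isotonic Regression.}
The Laplace mechanism is due to \citet{dwork2006}, and perturbed histograms were analyzed by \citet{wasserman2010}. \citet{hay2010} used isotonic regression to improve noisy answers. The midpoint formula for $L^\infty$ isotonic regression and its stability in the supremum norm are classical \citep[for background, see][]{ubhaya1974,stout2018}, and the KS half of our Lemma~\ref{lem:renorm} is that argument with clipping added. The strategy of proving a deterministic contraction before considering the noise appears in \citet{yang2019} for least-squares isotonic regression. The $L^1$ half of our lemma concerns the increments of the $L^\infty$ fit.

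\paragraph{Fair Regression.}
The barycenter description of optimal fair regressors is due to \citet{chzhen2020} and \citet{legouic2020}. Rounding to a grid while retaining statistical parity goes back at least to \citet{agarwal2019}. Our error bound follows the usual comparison argument for plug-in rules; related analyses for fair classification are given by \citet{xian2023} and \citet{xianzhao2024}. Recent non-private work studies other relaxations of parity \citep{charpentier2026,wang2026}.

\paragraph{Fairness and Privacy.}
The closest work is \citet{xian2024}, which contains the only earlier analysis of this algorithm that we know of. The algorithm and the form of the bounds are theirs. So is the idea of deriving fairness from monotonicity of the transports, via the classical exchange argument, and we keep it. For recent results on private fair classification, see \citet{xue2026}.

\section{Preliminaries}\label{sec:prelim}

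Let $(X,A,Y)$ consist of features, a sensitive attribute in a finite set $\calA$, and a response. Write $w_a=\Pr(A=a)>0$ and $\wmin=\min_a w_a$. A regressor $f$ is a possibly randomized real function of $(X,A)$, and its risk is $R(f)=\E[(f(X,A)-Y)^2]$. With $f^*(X,A)=\E[Y\mid X,A]$, and omitting the arguments $(X,A)$, we have $R(f)=R(f^*)+\E[(f-f^*)^2]$.

\begin{definition}[Statistical Parity]
A regressor $f$ is \emph{$\alpha$-fair} if
\[
\DSP(f):=\max_{a,a'\in\calA}\,\sup_{y\in\RR}\,\bigl|\Pr(f\le y\mid A=a)-\Pr(f\le y\mid A=a')\bigr|\le\alpha .
\]
\end{definition}

For $x\in\RR^k$, let $\|x\|_{\KS}=\max_{j\in[k]}|x(1)+\dots+x(j)|$, which is at most $\|x\|_1$. A probability mass function (PMF) has norm one in both norms. We write $y^+=\max(y,0)$, and $\proj_I$ for clipping to an interval $I$.

\section{Guarantees for Fair and Private Post-Processing}\label{sec:alg}

\subsection{The Algorithm and Its Empty Bins}\label{sec:desc}

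The inputs are a regressor $f$, i.i.d.\ samples $(x_i,a_i)_{i\in[n]}$ of $(X,A)$, an interval $[s,t]$, a number of bins $k$, a tolerance $\alpha\ge0$, and a privacy budget $\varepsilon>0$. We take $k\ge2$, since for $k=1$ the output is constant and all the bounds below are trivial. Let $v_j=s+(j-\frac12)(t-s)/k$ for $j\in[k]$, and let $h$ round a real number to the nearest $v_j$, breaking ties downward. Define
\[
Z=h(f(X,A)),\qquad p_a(j)=\Pr(Z=v_j\mid A=a),\qquad u_a=w_ap_a .
\]
Algorithm~1 of \citet{xian2024} proceeds as follows.\footnote{We restore the offset $s$ in $v_j$ and the condition $a_i=a$ in the histogram, which their pseudocode omits. Their indices $l_j,r_j$ are those attaining $M_j,m_j$ below.}

\paragraph{Step 1 \textnormal{(Add Noise)}.}
With independent $\xi_a(j)\sim\mathrm{Laplace}(0,b)$, where $b=2/(n\varepsilon)$, release
\[
\check u_a(j)=\frac1n\sum_{i=1}^n\mathbf 1[a_i=a,\ h(f(x_i,a_i))=v_j]+\xi_a(j).
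\]
The histogram has $L^1$ sensitivity $2/n$ and the data are not used again, so the algorithm is $\varepsilon$-differentially private \citep{dwork2006}.

\paragraph{Step 2 \textnormal{(Re-Normalize)}.}
For each group $a$, compute
\[
F_j=\sum_{i=1}^j\check u_a(i),\qquad M_j=\max_{1\le l\le j}F_l,\qquad m_j=\min_{j\le r\le k}F_r,\qquad \tilde w_a=F_k^+ .
\]
Let $\tilde p_a$ be the PMF whose $j$th partial sum is $\proj_{[0,1]}\bigl((M_j+m_j)/(2\tilde w_a)\bigr)$ for $j<k$. This is undefined when $\tilde w_a=0$, in which case we allow any PMF.

\paragraph{Step 3 \textnormal{(Transport)}.}
Choose joint PMFs $\pi_a$ on $[k]^2$, with first marginals $\tilde p_a$ and free second marginals $\tilde q_a$, that solve
\begin{equation}\tag{LP}\label{eq:lp}
\min\ \sum_{a}\tilde w_a\sum_{j,\ell}\pi_a(j,\ell)(v_j-v_\ell)^2
\qquad\text{subject to}\qquad \max_{a,a'}\|\tilde q_a-\tilde q_{a'}\|_{\KS}\le\alpha .
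\end{equation}
(The original constraint places all $\tilde q_a$ within $\alpha/2$ of a common center. It is equivalent: the average of the pointwise maximum and minimum of their CDFs is such a center.) If $\tilde p_a(j)>0$, let $g_a(v_j)=v_\ell$ with probability $\pi_a(j,\ell)/\tilde p_a(j)$. The output is $\bar f(x,a)=g_a(h(f(x,a)))$.

\medskip
It remains to define $g_a(v_j)$ when bin $j$ is \emph{empty}, meaning that $\tilde p_a(j)=0$. We consider two rules, neither of which affects privacy or \eqref{eq:lp}.
\begin{itemize}
\item The \emph{identity rule}, printed in \citet{xian2024}, sets $g_a(v_j)=v_j$.
\item The \emph{nearest-bin rule} gives $g_a(v_j)$ the law of $g_a(v_{j'})$, where $j'$ is the nonempty bin closest to $j$, breaking ties downward.
\end{itemize}

\subsection{Accuracy of Private PMF Estimation}

All our bounds are expressed through the errors of the raw histogram,
\[
\delta_a=\|\check u_a-u_a\|_1,\qquad \eta_a=\|\check u_a-u_a\|_{\KS}\le\delta_a .
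\]
The first lemma disposes of Step~2 for every realization of the data and the noise.

\begin{lemma}\label{lem:renorm}
For all $a\in\calA$,
\[
|\tilde w_a-w_a|\le\eta_a,\qquad w_a\|\tilde p_a-p_a\|_1\le2\delta_a,\qquad w_a\|\tilde p_a-p_a\|_{\KS}\le2\eta_a .
\]
\end{lemma}

The second handles sampling and privacy noise together. Because it concerns joint masses, it requires no control of the random group sizes.

\begin{lemma}\label{lem:conc}
Let $\beta\in(0,1)$ and $\lambda=\ln(4k|\calA|/\beta)$. With probability at least $1-\beta$, for all $a\in\calA$,
\[
\eta_a\le\sqrt{\frac{2w_a\lambda}{n}}+\frac{\lambda}{n}+\frac{6\sqrt k\,\lambda}{n\varepsilon},
\qquad
\delta_a\le\sqrt{\frac{2w_ak\lambda}{n}}+\frac{k\lambda}{n}+\frac{6k\lambda}{n\varepsilon}.
\]
\end{lemma}

\subsection{Statistical Analysis}

\begin{theorem}\label{thm:main}
Suppose that $t-s\le1$ and that $Y$ and $f(X,A)$ lie in $[s,t]$ almost surely. Let $n\ge1$, $\beta\in(0,1)$, and $\lambda=\ln(4k|\calA|/\beta)$. With probability at least $1-\beta$, the following hold.
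\begin{enumerate}
\item[(a)] Under either rule, for every $\alpha$-fair regressor $f'$,
\[
R(\bar f)-R(f')\le 8\sqrt{\frac{k|\calA|\lambda}{n}}+\frac{18k|\calA|\lambda}{n\varepsilon}+\frac2k+2\,\E|f-f^*| .
\]
\item[(b)] Under the nearest-bin rule,
\[
\DSP(\bar f)\le\alpha+10\sqrt{\frac{\lambda}{n\wmin}}+\frac{24\sqrt k\,\lambda}{n\wmin\varepsilon}.
\]
\item[(c)] Under either rule,
\[
\DSP(\bar f)\le\alpha+5\sqrt{\frac{k\lambda}{n\wmin}}+\frac{12k\lambda}{n\wmin\varepsilon}.
\]
\end{enumerate}
\end{theorem}

We compare this with the main theorem of \citet[Section~3.4]{xian2024}, noting that $\lambda\le3\ln(k|\calA|/\beta)$. That theorem assumes $n\ge\Omega(\wmin^{-1}\ln(|\calA|/\beta))$. Its error bound is (a) for the optimal $f'$, with unspecified constants in the first two terms and $8/k+5\,\E|f-f^*|$ for the last two. Its fairness bound is
\begin{equation}\label{eq:orig}
\DSP(\bar f)\le\alpha+O\Biggl(\sqrt{\frac{k\lambda}{n\wmin}}+\frac{\sqrt k\,\lambda}{n\wmin\varepsilon}\Biggr).
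\end{equation}
Under the nearest-bin rule, (a) and (b) thus give the entire theorem, and they save a factor $\sqrt k$ in the sampling term of \eqref{eq:orig}.

Under the identity rule, (a) gives the entire error bound, and (c) gives \eqref{eq:orig} whenever $n\wmin\ge k\lambda/\varepsilon^2$. Moreover, since $\DSP\le1$ and $\min(1,x)\le\sqrt x$, (c) implies
\[
\DSP(\bar f)\le\alpha+\Bigl(5+\frac4{\sqrt\varepsilon}\Bigr)\sqrt{\frac{k\lambda}{n\wmin}} .
\]
This is \eqref{eq:orig} for all $n$ and $k$, as long as $\varepsilon$ is bounded away from zero. We do not prove \eqref{eq:orig} for the identity rule uniformly in $\varepsilon$, because that statement is false.

\begin{proposition}\label{prop:counter}
Let $A$ be uniform on $\{1,2\}$, and let $Y=f(X,A)=X$ be uniform on $[0,\frac12]$ in group~$1$ and on $[\frac12,1]$ in group~$2$. Run the algorithm with the identity rule, $[s,t]=[0,1]$, $\alpha=0$, $k$ even, $n=k^2$, and $\varepsilon=k^{-5/4}$. Then $\DSP(\bar f)\to1$ in probability as $k\to\infty$.
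\end{proposition}

For these parameters and any fixed $\beta$, the right side of \eqref{eq:orig} is $O(k^{-1/4}\ln k)$.

\section{Conclusion and Future Work}

The guarantees for private fair post-processing follow from a deterministic property of re-normalization, one concentration inequality, and two comparisons within the linear program. Empty bins matter for fairness, and the transports should be extended to them monotonically. Doing so also improves the error rate (Remark~\ref{rem:rate}). We have not addressed the optimal dependence on $n\varepsilon$ among all private post-processing algorithms.

\appendix

\section{Proofs of the Guarantees}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:renorm}]
We drop the index $a$. First, $|\tilde w-w|\le|F_k-w|\le\eta$. If $\tilde w=0$, then $w\le\eta\le\delta$, and the other two claims hold because PMFs are at distance at most $2$. So let $\tilde w=F_k>0$ and $\tilde u=\tilde w\tilde p$. In either norm, $w\|\tilde p-p\|\le\|\tilde u-u\|+|\tilde w-w|$. It therefore suffices to show that $\|\tilde u-u\|_1\le\delta$ and $\|\tilde u-u\|_{\KS}\le\eta$. The partial sums of $\tilde u$ are $\proj_{[0,\tilde w]}G_j$, where
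\[
G_0=0,\qquad G_j=\tfrac12(M_j+m_j)\quad(0<j<k),\qquad G_k=F_k=m_k .
\]
Note that $m_j\le G_j\le M_j$ for all $j\in[k]$.

\emph{$L^1$ norm.} For $2\le j\le k$, the definitions give
\begin{equation}\label{eq:incr}
M_j-M_{j-1}=\bigl(\check u(j)-(M_{j-1}-F_{j-1})\bigr)^+,\qquad
m_j-m_{j-1}=\bigl(\check u(j)-(F_j-m_j)\bigr)^+ ,
\end{equation}
and both are at most $\check u(j)^+$. Hence $G_j-G_{j-1}\le\check u(j)^+$ for all $j\in[k]$, where at the ends we use $G_1\le M_1=\check u(1)$ and $G_k-G_{k-1}\le m_k-m_{k-1}$. Clipping is nondecreasing and $1$-Lipschitz, so $\tilde u\le\check u^+$ entrywise. Since $u\ge0$, this yields $(\tilde u-u)^+\le(\check u-u)^+$. Now $\tilde u$ and $\check u$ have the same sum, and $|x|=2x^+-x$, so $\|\tilde u-u\|_1\le\|\check u-u\|_1=\delta$.

\emph{KS norm.} The partial sums $P_j\in[0,w]$ of $u$ are nondecreasing and within $\eta$ of $F_j$. Thus
\[
P_j-\eta\le m_j\le G_j\le M_j\le P_j+\eta .
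\]
Clipping to $[0,\tilde w]$ keeps $G_j$ in $[P_j-\eta,P_j+\eta]$, because $0\le P_j+\eta$ and $\tilde w\ge w-\eta\ge P_j-\eta$.
\end{proof}

The next proof uses Bernstein's inequality \citep[Theorem~2.10]{blm2013}. If $T_i$ are finitely many independent variables, $\nu,c>0$, and $\sum_i\E|T_i|^r\le\frac{r!}2\nu c^{r-2}$ for all integers $r\ge2$, then for all $\tau>0$,
\[
\Pr\Bigl(\sum_i(T_i-\E T_i)\ge\sqrt{2\nu\tau}+c\tau\Bigr)\le e^{-\tau}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $a$ and $\sigma\in[-1,1]^k$. Then $\langle\sigma,\check u_a\rangle$ has mean $\langle\sigma,u_a\rangle$ and is a sum of $n+k$ independent terms. Each of the $n$ sample terms has magnitude at most $1/n$ and is nonzero with probability at most $w_a$. Each of the $k$ noise terms has $r$th absolute moment at most $r!\,b^r$. So we may take $\nu=w_a/n+2kb^2$ and $c=1/n+b$, and with probability at least $1-e^{-\tau}$,
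\[
\langle\sigma,\check u_a-u_a\rangle\le\sqrt{2w_a\tau/n}+\tau/n+b\bigl(2\sqrt{k\tau}+\tau\bigr).
\]
For $\eta_a$, apply this with $\tau=\lambda$ to the $2k$ vectors $\pm(1,\dots,1,0,\dots,0)$. For $\delta_a$, apply it with $\tau=k\lambda$ to the $2^k$ sign vectors. The stated bounds follow from $\lambda\ge1$, and the total failure probability is at most $|\calA|\bigl(2ke^{-\lambda}+(2e^{-\lambda})^k\bigr)\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the data and the noise. Expectations are over a fresh $(X,A)$ and the randomness of the regressors, and $\E_a$ denotes conditioning on $A=a$.

\paragraph{Error Bound.}
Let $U=h(f'(X,A))$. It is $\alpha$-fair because $h$ is nondecreasing. Also $(U-f^*)^2\le(f'-f^*)^2+1/k$, since clipping $f'$ to $[s,t]$ does not increase its distance from $f^*$, and rounding then moves it by at most $1/(2k)$. The identity
\[
(\bar f-f^*)^2-(U-f^*)^2=(\bar f-Z)^2-(U-Z)^2+2(\bar f-U)(Z-f^*),
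\]
together with $|\bar f-U|\le1$ and $|Z-f^*|\le1/(2k)+|f-f^*|$, now gives
\begin{equation}\label{eq:plugin}
R(\bar f)-R(f')\le\sum_aw_a\E_aD_a(Z,U)+\frac2k+2\,\E|f-f^*| ,
\end{equation}
where $D_a(z,y)=\E[(g_a(z)-z)^2]-(y-z)^2\in[-1,1]$ for grid points $z,y$.

Given $A=a$, draw a grid point $\tilde Z$ with law $\tilde p_a$ that is maximally coupled to $Z$: both equal $v_j$ with probability $\min(p_a(j),\tilde p_a(j))$, so they differ with probability $\frac12\|p_a-\tilde p_a\|_1$. The conditional laws of $(\tilde Z,U)$ are feasible for \eqref{eq:lp}. Optimality of the $\pi_a$ therefore says that $\sum_a\tilde w_a\E_aD_a(\tilde Z,U)\le0$. Replacing $\tilde w_a$ by $w_a$, and then $\tilde Z$ by $Z$, we obtain from Lemma~\ref{lem:renorm}
\begin{equation}\label{eq:couple}
\sum_aw_a\E_aD_a(Z,U)\le\sum_a\bigl(|w_a-\tilde w_a|+w_a\|p_a-\tilde p_a\|_1\bigr)\le3\sum_a\delta_a .
\end{equation}

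\paragraph{Fairness Guarantee.}
Fix $a$ and a threshold $y$, and let $\phi(j)=\Pr(g_a(v_j)\le y)$. At $y$, the CDF of $\bar f$ in group $a$ differs from that of $\tilde q_a$ by $\langle\phi,p_a-\tilde p_a\rangle=\langle\phi-\frac12,p_a-\tilde p_a\rangle$. This is at most $\frac12\|p_a-\tilde p_a\|_1\le\delta_a/w_a$ in magnitude. By the constraint in \eqref{eq:lp}, under either rule,
\begin{equation}\label{eq:fair1}
\DSP(\bar f)\le\alpha+2\max_a\delta_a/w_a .
\end{equation}

Now use the nearest-bin rule and suppose that $\tilde w_a>0$. We claim that $\phi$ is nonincreasing. If $\phi(i)<\phi(j)$ for nonempty bins $i<j$, then $\pi_a$ sends some mass from $v_i$ to a point $v_r>y$, and some from $v_j$ to a point $v_\ell\le y$. Exchanging the destinations of a small mass $\gamma>0$ preserves both marginals and lowers the objective by $2\gamma\tilde w_a(v_j-v_i)(v_r-v_\ell)>0$, a contradiction. The claim extends to all bins because the nearest nonempty bin is a nondecreasing function of $j$. Setting $\phi(k+1)=0$ and summing by parts,
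\begin{equation}\label{eq:abel}
|\langle\phi,p_a-\tilde p_a\rangle|
=\Bigl|\sum_{j=1}^k\bigl(\phi(j)-\phi(j+1)\bigr)\sum_{i\le j}(p_a-\tilde p_a)(i)\Bigr|
\le\|p_a-\tilde p_a\|_{\KS}\le\frac{2\eta_a}{w_a}.
\end{equation}
If $\tilde w_a=0$, then $\eta_a\ge w_a$ and the final bound holds trivially. Thus, under the nearest-bin rule,
\begin{equation}\label{eq:fair2}
\DSP(\bar f)\le\alpha+4\max_a\eta_a/w_a .
\end{equation}

\paragraph{Rates.}
Insert Lemma~\ref{lem:conc} into \eqref{eq:plugin}--\eqref{eq:couple} for (a), using $\sum_a\sqrt{w_a}\le\sqrt{|\calA|}$, into \eqref{eq:fair2} for (b), and into \eqref{eq:fair1} for (c). The sampling terms are $3$, $4$, and $2$ times $\sqrt{2x}+x$, where $x$ is $k|\calA|\lambda/n$, $\lambda/(n\wmin)$, and $k\lambda/(n\wmin)$, respectively. If $x\le1$, then $\sqrt{2x}+x\le\frac52\sqrt x$ and the claim follows. If $x>1$, the claim holds because its left side is at most $1$.
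\end{proof}

\begin{remark}\label{rem:rate}
Under the nearest-bin rule, a different coupling improves (a). Translate so that $s=0$, let $\kappa=\|p_a-\tilde p_a\|_{\KS}$, and couple $Z,\tilde Z$ through their quantiles. Then $\E_a|Z-\tilde Z|$ is the area between their CDFs, which is at most $\kappa$. Replacing $\tilde Z$ by $Z$ thus changes $\E_a[(U-\tilde Z)^2]$ by at most $2\kappa$. The other part of $D_a$ is $\E[g_a(z)^2]-2z\,\E[g_a(z)]+z^2$. If $\tilde w_a>0$, it combines three nondecreasing $[0,1]$-valued functions with coefficients $1,-2,1$, so its mean changes by at most $4\kappa$, as in \eqref{eq:abel}. Group $a$ then contributes at most $\eta_a+6w_a\kappa\le13\eta_a$ to \eqref{eq:couple}. If $\tilde w_a=0$, it contributes at most $w_a\le\eta_a$. The first two terms of (a) therefore improve by a factor $\sqrt k$, to $O\bigl(\sqrt{|\calA|\lambda/n}+\sqrt k\,|\calA|\lambda/(n\varepsilon)\bigr)$.
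\end{remark}

\section{Disparity Under the Identity Rule}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $N_a$ be the number of nonempty bins in group $a$. Every bin has conditional probability at most $2/k$, and predictions in empty bins stay on their own side of $\frac12$. Hence
\[
\DSP(\bar f)\ge1-2(N_1+N_2)/k ,
\]
and it suffices to show that $N_a/k\to0$ in probability.

Fix a group and drop its index. Here $b=2k^{-3/4}$. The sum $F_k$ has mean $\frac12$ and variance $1/(4n)+2kb^2\to0$, so $\tilde w>0$ with probability tending to one. In that case, a bin $1<j<k$ can be nonempty only if one of its two increments in \eqref{eq:incr} is positive. So $N\le J+2$, where $J$ is the number of positive terms among all $2(k-1)$ increments.

Each increment has the form $(\xi(j)-d)^+$ with $d$ independent of $\xi(j)$. Indeed, $M_{j-1}-F_{j-1}$ depends only on the entries of $\check u$ before $j$, and $F_j-m_j$ only on those after $j$. The Laplace tail satisfies $\Pr(\xi(j)>y)\ge\frac12e^{-|y|/b}$, and the right side is $b$ times the density at $y$. Conditioning on $d$ and integrating over $y>d$ gives $\E(\xi(j)-d)^+\ge b\Pr(\xi(j)>d)$. Summing over the increments,
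\[
b\,\E J\le\E\bigl[(M_k-M_1)+(m_k-m_1)\bigr]\le2\bigl(1+2\,\E\|\xi\|_{\KS}\bigr),
\]
because each of the two differences is a sum of consecutive entries of $\check u$. Doob's $L^2$ maximal inequality gives $\E\|\xi\|_{\KS}^2\le4\,\E[(\sum_j\xi(j))^2]=8kb^2$. Therefore $\E J\le2/b+8\sqrt{2k}=O(k^{3/4})$, and Markov's inequality completes the proof.
\end{proof}

\end{document}
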